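# A Schoenberg Theorem and Sharp Freezing Thresholds for Beta-Cauchy Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\beta$-Cauchy ensembles arise from Bessel processes on Weyl chambers by subordination, and their Bessel transform $e^{-\|\xi\|}$ is the same at every temperature. We ask how far this property determines their construction and their freezing limits. We fix an irreducible root system of rank $n\ge2$ with degrees $2=d_1<d_2\le\dots\le d_n=h$, work in the span of the roots, and let all multiplicities grow proportionally to $\beta$. We prove that only subordinated ensembles have a transform independent of $\beta$, and that the largest possible deviation of a transform from rotation invariance has exact order $\beta^{-(d_2-2)/2}$. A bound $\varepsilon_\beta$ on the uniform distance of the transform from $e^{-\|\xi\|}$ forces the law of large numbers of the $\beta$-Cauchy ensembles if and only if $\varepsilon_\beta=o(\beta^{2-h})$. It forces their central limit theorem if and only if $\varepsilon_\beta$ decays faster than every power of $\beta$. For errors $o(\beta^{-m/2})$, $m\in\mathbb N_0$, we determine all possible limits on the scale $\sqrt\beta$.

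*2020 Mathematics Subject Classification:* 60F05; 60B20; 33C52; 42A82.

## 1 Introduction

The standard Cauchy distribution on $\mathbb R^N$ has the Fourier transform $e^{-\|\xi\|}$, whatever the dimension. Schoenberg [S] determined all radial functions which are characteristic functions in every dimension. They are the transforms of Brownian motion at an independent random time.

The $\beta$-Cauchy ensembles of [RV1, V2] show the same phenomenon, with the temperature in place of the dimension. Let $R$ be an irreducible reduced root system, not necessarily crystallographic, which spans a Euclidean space $V$ of dimension $n\ge2$. Let $W$ be its reflection group and $C$ the closed chamber of a positive subsystem $R_+$. We fix a $W$-invariant function $\kappa\colon R\to\,]0,\infty[$, use the multiplicities $k=\beta\kappa$ with $\beta\ge1$, and put
$$U(x):=\sum_{\alpha\in R_+}\kappa(\alpha)\ln\langle\alpha,x\rangle,\qquad \gamma:=\sum_{\alpha\in R_+}\kappa(\alpha).$$
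Let $G_\beta$ have a density on $C$ proportional to $\exp(2\beta U(x)-\|x\|^2/2)$. This is the Bessel process started in $0$ and observed at time 1. For types A and B it is a Hermite or Laguerre ensemble.

With the Bessel function $J_\beta$ of $(R,\beta\kappa)$, the *Bessel transform* of a $C$-valued random variable $X$ is
$$\mathcal B_\beta X(\xi):=\mathbb E\,J_\beta(X,i\xi),\qquad \xi\in V.$$
For a random time $T\ge0$ independent of $G_\beta$, the *subordinated ensemble* $\sqrt T G_\beta$ has the transform
$$\varphi_T(\xi):=\mathbb E\,e^{-T\|\xi\|^2/2},\tag{1.1}$$
which does not depend on $\beta$. If $T$ has the density $(2\pi)^{-1/2}s^{-3/2}e^{-1/(2s)}$, we obtain the $\beta$-Cauchy ensemble. Its density is proportional to $(1+\|x\|^2)^{-\beta\gamma-(n+1)/2}e^{2\beta U(x)}$, and $\varphi_T(\xi)=e^{-\|\xi\|}$.

Let $r$ maximize $2U(x)-\|x\|^2/2$ on $C$. For the classical types, $r$ is given by Hermite or Laguerre zeros. Let $A$ be the orthogonal projection onto $r^\perp$, and put $\phi_\beta:=A+\beta^{-1/2}(I-A)$. For $\beta\to\infty$, the variables $X_\beta=\sqrt TG_\beta$ satisfy the law of large numbers
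$$X_\beta/\sqrt\beta\longrightarrow\sqrt T\,r\tag{1.2}$$
and the central limit theorem (CLT)
$$\phi_\beta(X_\beta)\longrightarrow\sqrt T\,(r+Z)\tag{1.3}$$
in distribution. Here $Z$ is a nondegenerate centered normal vector in $r^\perp$, independent of $T$. For the Cauchy ensembles of types A, B and D, this CLT is due to Voit [V2].

We ask two questions. Is subordination the only way to obtain a transform which serves at all temperatures? And how precisely must the transform be known in order to force (1.2) or (1.3)? The answers depend on the degrees $2=d_1<d_2\le\dots\le d_n=h$ of $W$, where $h$ is the Coxeter number.

Theorem 4.1 shows that subordination is indeed the only way. In contrast to Schoenberg's theorem, rotation invariance is here a conclusion. By Theorem 4.3, the largest deviation of a Bessel transform from rotation invariance is asymptotic to a positive multiple of $\beta^{-(d_2-2)/2}$.

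At low temperature the transform therefore hardly sees the direction of $X_\beta$, and even uniform convergence of $\mathcal B_\beta X_\beta$ to $e^{-\|\xi\|}$ does not imply (1.2). For $T>0$, Theorem 5.1 describes all limits of $X_\beta/\sqrt\beta$ which are compatible with $\mathcal B_\beta X_\beta-\varphi_T=o(\beta^{-m/2})$. The exact precision needed for (1.2) is $o(\beta^{2-h})$, by Theorem 5.3. For (1.3) it is superpolynomial, by Theorem 6.1. Some examples:

| Root system | Order of the largest anisotropy | Precision needed for (1.2) |
|---|---|---|
| $A_{N-1}$, $N\ge3$ | $\beta^{-1/2}$ | $o(\beta^{-(N-2)})$ |
| $B_N$, $N\ge2$ | $\beta^{-1}$ | $o(\beta^{-(2N-2)})$ |
| $D_N$, $N\ge4$ | $\beta^{-1}$ | $o(\beta^{-(2N-4)})$ |
| $E_8$ | $\beta^{-3}$ | $o(\beta^{-28})$ |

The proofs rest on an expansion of $J_\beta(\sqrt\beta x,i\xi)$ which is uniform on $V\times V$. For bounded arguments, its Gaussian leading term goes back to Andraus, Katori and Miyashita [AKM, AM].

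The closest earlier classification is that of Rösler and Voit [RV2]. They treat the matrix cases of type B with $k_1\to\infty$ and $k_2$ fixed, where nonradial functions survive. Other asymptotics for $k_1\to\infty$ are in [RiV], and a Dunkl version of Schoenberg's theorem in terms of complete monotonicity is in [EM]. Lévy's continuity theorem for a fixed multiplicity is proved in [RV1]. Criteria for laws of large numbers in terms of Bessel transforms are known when the rank tends to infinity [CX, Y]. They concern Taylor coefficients and moments, whereas we keep the rank fixed and make no moment assumptions.

Section 2 collects the necessary facts on Bessel functions and invariants, and Section 3 derives the expansion. Section 4 answers the first question. Sections 5 and 6 answer the second.

Two conventions for type $A_{N-1}$ should be kept in mind. The space $V$ is the hyperplane $x_1+\dots+x_N=0$, so the center of gravity is removed; see Remark 4.5(1). Moreover, for $\kappa=1$ the usual Dyson index is $2\beta$.

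## 2 Bessel functions and invariant polynomials

Constants may depend on $R$ and $\kappa$, but not on $\beta$. "Invariant" means $W$-invariant. The Dunkl operators are $D_v=\partial_v+\beta S_v$, $v\in V$, with
$$S_vf(x)=\sum_{\alpha\in R_+}\kappa(\alpha)\langle\alpha,v\rangle\frac{f(x)-f(\sigma_\alpha x)}{\langle\alpha,x\rangle},$$
where $\sigma_\alpha$ is the reflection in $\alpha^\perp$. On invariant functions the Dunkl Laplacian is $\Delta_\beta=\Delta+2\beta\langle\nabla U,\nabla\rangle$.

The Dunkl kernel $E_\beta$ is the entire solution of $D_vE_\beta(\cdot,y)=\langle v,y\rangle E_\beta(\cdot,y)$ with $E_\beta(0,y)=1$. The Bessel function is
$$J_\beta(x,y)=\frac1{|W|}\sum_{w\in W}E_\beta(wx,y)=\sum_{l\ge0}J_\beta^{(l)}(x,y).$$
Each $J^{(l)}_\beta$ is a real polynomial which is symmetric in $x,y$, and invariant and homogeneous of degree $l$ in each of them. For invariant polynomials $f$,
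$$f(D)J_\beta(\cdot,y)=f(y)J_\beta(\cdot,y).\tag{2.1}$$

The function $U$ is concave on the interior $C^\circ$ of $C$, and $\langle x,\nabla U(x)\rangle=\gamma$. Hence $r\in C^\circ$ is unique, with $r=2\nabla U(r)$ and $\|r\|^2=2\gamma$. We put
$$\Omega:=\{x\in C:\|x\|=\|r\|\},\qquad \theta(x):=\|r\|x/\|x\|\in\Omega,\qquad\theta(0):=r.$$
Let $\pi_\beta$ be the distribution of $\theta(G_\beta)$. By homogeneity, $\theta(G_\beta)$ is independent of $\|G_\beta\|^2$, which is $\chi^2$-distributed with $n+2\beta\gamma$ degrees of freedom.

The following facts are standard; see [DX, R, RV1].

**Lemma 2.1.**

1. *For $x,\xi\in V$ we have $|J_\beta(x,i\xi)|\le1$. The function $\mathcal B_\beta X$ is continuous and determines the distribution of $X$. The transition kernels $K_s^\beta$ of the Bessel process satisfy*
$$\int_C J_\beta(y,i\xi)\,K^\beta_s(x,dy)=e^{-s\|\xi\|^2/2}J_\beta(x,i\xi).$$
2. *Let $\mathcal H_{l,\beta}$ be the space of invariant homogeneous polynomials $H$ of degree $l$ with $\Delta_\beta H=0$. For $H\in\mathcal H_{l,\beta}$,*
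$$\mathbb E\big[H(G_\beta)J_\beta(G_\beta,i\xi)\big]=i^lH(\xi)e^{-\|\xi\|^2/2}.\tag{2.2}$$
3. *On $\Omega$, every invariant polynomial of degree at most $L$ is a sum of elements of $\mathcal H_{0,\beta},\dots,\mathcal H_{L,\beta}$. These spaces are orthogonal in $L^2(\pi_\beta)$.*

For $H=1$, equation (2.2) gives (1.1). We also need the freezing CLT for Bessel processes [AM, V1], including convergence of moments. Put $\Sigma:=(I-2\operatorname{Hess}U(r))^{-1}$, and let $Z$ have the distribution $\mathcal N(0,A\Sigma A)$.

**Lemma 2.2.** *For $\beta\to\infty$, we have $G_\beta-\sqrt\beta r\to\mathcal N(0,\Sigma)$ and $\sqrt\beta(\theta(G_\beta)-r)\to Z$, in distribution and with all moments.*

*Proof.* On its support, the density of $G_\beta-\sqrt\beta r$ is proportional to
$$\exp\Big(-\|y\|^2/2+2\beta\big[U(r+y/\sqrt\beta)-U(r)-\langle\nabla U(r),y/\sqrt\beta\rangle\big]\Big).$$
This tends to $\exp(-\langle y,\Sigma^{-1}y\rangle/2)$, and it is at most $e^{-\|y\|^2/2}$ by concavity. Dominated convergence gives the first claim. The second follows because $\theta$ has the derivative $A$ at $r$ and $\|\theta(x)-r\|\le2\|x-r\|$. ∎

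In particular, subordinated ensembles satisfy (1.2) and (1.3) for all our root systems.

We turn to invariants; see [H, Chapter 3]. The invariant polynomials are freely generated by real homogeneous polynomials $p_1=\|x\|^2,p_2,\dots,p_n$ of degrees $d_1,\dots,d_n$. Irreducibility gives $d_2\ge3$. The map $(p_1,\dots,p_n)$ is injective on $C$, and its Jacobian has no zero in $C^\circ$. Thus $(p_2,\dots,p_n)$ is a homeomorphism of $\Omega$ onto its image, and it maps $\Omega\cap C^\circ$ diffeomorphically onto an open subset of $\mathbb R^{n-1}$.

For $a=(a_2,\dots,a_n)\in\mathbb N_0^{n-1}$ we write
$$p^a:=\prod_{j\ge2}p_j^{a_j},\qquad d(a):=\sum_{j\ge2}a_jd_j,\qquad[a]:=\sum_{j\ge2}a_j(d_j-2).$$
The $p^a$ are linearly independent on every sphere around $0$. The following spaces govern all our results:
$$\mathcal F_m:=\operatorname{span}_{\mathbb C}\{\|x\|^{2s}p^a:\ s\in\mathbb N_0,\ [a]\le m\},\qquad\mathcal F_{-1}:=\{0\}.$$
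Clearly $\mathcal F_m\mathcal F_{m'}\subset\mathcal F_{m+m'}$. A product of $s$ generators with total degree $l$ lies in $\mathcal F_{l-2s}$. Hence an invariant homogeneous polynomial of degree $l\ge3$ lies in $\mathcal F_{l-2}$, and modulo $\mathcal F_{l-3}$ it is a linear combination of the $p_j$ with $d_j=l$. In particular, $\mathcal F_m$ does not depend on the choice of generators.

For $C$-valued random variables we write $X\sim_mX'$ if
$$\mathbb E\big[f(X)e^{-s\|X\|^2}\big]=\mathbb E\big[f(X')e^{-s\|X'\|^2}\big]\qquad\text{for all }f\in\mathcal F_m,\ s>0.\tag{2.3}$$
Differentiation in $s$ shows that it suffices to check this for $f=p^a$ with $[a]\le m$. By uniqueness of Laplace transforms, (2.3) means that $\|X\|$ and $\|X'\|$ have the same distribution and that, given the norm, each $f\in\mathcal F_m$ has the same conditional expectation for $X$ and $X'$. The relation is preserved when both variables are multiplied by the same positive constant.

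## 3 A uniform expansion of the Bessel functions

We begin with a zero-free disc whose radius is proportional to $\beta$. The differential system (3.1) below and its energy estimate come from [dJ, RdJ]. For its interpretation by a Markov chain of reflections, see [JJLW].

**Lemma 3.1.** *There is $\varrho>0$ such that the following holds for all $\beta$ and all unit vectors $x,y\in V$.*

1. *The function $z\mapsto J_\beta(x,zy)$ has no zero in the complex disc $|z|<\varrho\beta$. The branch of its logarithm which vanishes at $0$ satisfies $|\ln J_\beta(x,zy)|\le|z|$ there.*
2. *For $0<s_0<\varrho\beta$ and all $s\ge s_0$, we have $|J_\beta(x,isy)|\le\sqrt2\,|J_\beta(x,is_0y)|$.*

*Proof.* Equip $\mathbb C^W$ with the scalar product $(\cdot,\cdot)$ and the norm $|\cdot|$ of the uniform probability measure. Define
$$(MF)_w:=\langle wx,y\rangle F_w,\qquad(LF)_w:=\sum_{\alpha\in R_+}\kappa(\alpha)(F_w-F_{\sigma_\alpha w}).$$
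The operator $M$ is selfadjoint with norm at most 1, and $(M\mathbf 1,\mathbf 1)=0$ because $\sum_wwx=0$. The operator $L$ is positive semidefinite. Its kernel is $\mathbb C\mathbf 1$, since $\kappa>0$ and the reflections generate $W$. Let $3\varrho$ be its smallest positive eigenvalue.

For $|\zeta|=1$ put $F_w(s):=E_\beta(swx,\zeta y)$. The defining equation of $E_\beta$, in the direction $wx$ and at the point $swx$, gives
$$F'=\zeta MF-\frac\beta sLF\quad(s>0),\qquad F(0)=\mathbf 1.\tag{3.1}$$
By uniqueness for linear differential equations, $F$ never vanishes. Write $F=f\mathbf 1+g$ with $g\perp\mathbf 1$, so that $f(s)=J_\beta(x,s\zeta y)$. Then
$$|f'|\le|g|,\qquad\tfrac12(|g|^2)'\le|f||g|+|g|^2-\frac{3\varrho\beta}s|g|^2.$$
The function $|f|^2-|g|^2$ equals 1 at $0$. If it had a first zero $s<\varrho\beta$, its derivative there would be at least $6(\varrho\beta/s-1)|f|^2>0$, which is impossible. Thus $|g|<|f|$ and $|f'/f|\le1$ on $]0,\varrho\beta[$. This proves (1).

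For $\zeta=i$, equation (3.1) yields $(|F|^2)'=-2\beta s^{-1}(LF,F)\le0$. Hence $|f(s)|\le|F(s_0)|\le\sqrt2|f(s_0)|$ for $s\ge s_0$. ∎

There are no nonzero invariant linear forms. Lemma 3.1 and Cauchy's inequalities therefore give
$$\ln J_\beta(x,y)=\sum_{l\ge2}\beta^{1-l}c_{l,\beta}(x,y),\qquad|c_{l,\beta}(x,y)|\le\varrho^{1-l}\|x\|^l\|y\|^l\quad(x,y\in V).\tag{3.2}$$
Here the series is the Taylor series at the origin, and the polynomials $c_{l,\beta}$ are invariant and homogeneous of degree $l$ in each variable. From (2.1) and $\Delta_\beta\|x\|^2=2n+4\beta\gamma$ we obtain
$$c_{2,\beta}(x,y)=b_\beta\|x\|^2\|y\|^2,\qquad b_\beta:=\frac\beta{2n+4\beta\gamma}.$$
The numbers $b_\beta$ increase to $1/(4\gamma)$.

Define polynomials $P_{j,\beta}$ by
$$\exp\Big(\sum_{l\ge3}z^{l-2}i^lc_{l,\beta}(x,\xi)\Big)=\sum_{j\ge0}z^jP_{j,\beta}(x,\xi).\tag{3.3}$$
Then $P_{0,\beta}=1$. As $c_{l,\beta}$ lies in $\mathcal F_{l-2}$ in each variable, $P_{j,\beta}$ lies in $\mathcal F_j$ in each variable.

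**Theorem 3.2.** *For each $m\in\mathbb N_0$ there is $K_m>0$ such that, for all $\beta\ge1$ and $x,\xi\in V$,*
$$\Big|J_\beta(\sqrt\beta x,i\xi)-e^{-b_\beta\|x\|^2\|\xi\|^2}\sum_{j=0}^m\beta^{-j/2}P_{j,\beta}(x,\xi)\Big|\le K_m\beta^{-(m+1)/2}.\tag{3.4}$$
*Consequently,*
$$X\sim_mX'\quad\Longrightarrow\quad\|\mathcal B_\beta X-\mathcal B_\beta X'\|_\infty\le2K_m\beta^{-(m+1)/2}.\tag{3.5}$$

*Proof.* We may assume $u:=\|x\|\|\xi\|>0$. Let $\Psi(z)$ be the function (3.3) multiplied by $e^{-b_\beta u^2}$. It is holomorphic for $|z|u<\varrho$, and $\Psi(\beta^{-1/2})=J_\beta(\sqrt\beta x,i\xi)$ whenever $u<\varrho\sqrt\beta$.

Put $\delta:=\min(\varrho/2,b_1\varrho^2/4)$. For $|z|\le\delta/u$, by (3.2), the exponent in (3.3) has modulus at most
$$\frac{u^2}\varrho\sum_{j\ge1}(\delta/\varrho)^j\le b_1u^2/2.$$
Hence $|\Psi(z)|\le e^{-b_1u^2/2}$ on this disc, and Cauchy's inequalities give
$$e^{-b_\beta u^2}|P_{j,\beta}(x,\xi)|\le(u/\delta)^je^{-b_1u^2/2}.\tag{3.6}$$

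Let $u_0:=\delta\sqrt\beta/2$. For $u\le u_0$, summing (3.6) over $j>m$ bounds the left side of (3.4) by $2(u/(\delta\sqrt\beta))^{m+1}e^{-b_1u^2/2}$. This is $O(\beta^{-(m+1)/2})$, uniformly in $u$.

For $u>u_0$, Lemma 3.1(2) with $s_0=\delta\beta/2$ gives
$$|J_\beta(\sqrt\beta x,i\xi)|\le\sqrt2\,e^{-b_1u_0^2/2}.$$
By (3.6), the other terms in (3.4) are $O(e^{-b_1u_0^2/4})$. Both bounds are exponentially small in $\beta$, so (3.4) holds.

Finally, insert $X/\sqrt\beta$ and $X'/\sqrt\beta$ into (3.4) and take expectations. The main terms agree by (2.3), which proves (3.5). ∎

For the converse direction we must know that the expansion detects all of $\mathcal F_m$. For $j\ge2$, expand $c_{d_j,\beta}(x,y)$ in monomials in $p_1(y),\dots,p_n(y)$, and let $q_{j,\beta}(x)$ be the coefficient of $p_j(y)$. Modulo $\mathcal F_{l-3}$ in $y$, we have $c_{l,\beta}(x,y)\equiv\sum_{j:d_j=l}q_{j,\beta}(x)p_j(y)$ for $l\ge3$. Thus (3.3) shows that, as a function of $\xi$,
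$$P_{m,\beta}(x,\xi)\equiv\sum_{[a]=m}\frac{i^{d(a)}}{a!}\,q_\beta^a(x)\,p^a(\xi)\pmod{\mathcal F_{m-1}},\tag{3.7}$$
where $q_\beta^a:=\prod_jq_{j,\beta}^{a_j}$.

**Lemma 3.3.** *The limits $q_j:=\lim_{\beta\to\infty}q_{j,\beta}$ exist for $j=2,\dots,n$. The polynomials $p_1,q_2,\dots,q_n$ freely generate the invariants, and*
$$\langle\nabla U,\nabla q_j\rangle=0,\qquad q_j(r)=0.\tag{3.8}$$

*Proof.* Let $l\ge3$. On the invariant homogeneous polynomials of degree $l$, consider Dunkl's pairing $(f,g)_\beta:=f(D)g$. (Its asymptotics for growing rank are studied in [Y].) By (2.1),
$$\big(f,J^{(l)}_\beta(\cdot,y)\big)_\beta=f(y).$$
So the coefficient matrix of $J_\beta^{(l)}$ is the inverse of the matrix of the pairing, and it is rational in $\beta$.

The powers $(J_\beta-1)^s$ with $s\ge2$ do not contain the monomial $p_j(y)$. This monomial therefore has the same coefficient in $J_\beta$ as in $\ln J_\beta$, namely $\beta^{1-d_j}q_{j,\beta}(x)$. It follows that the coefficients of $q_{j,\beta}$ are rational in $\beta$. They are bounded by (3.2), so they converge. It also follows that
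$$(p_{j'},q_{j,\beta})_\beta=\beta^{l-1}\delta_{jj'}\qquad\text{if }d_j=d_{j'}=l.\tag{3.9}$$

The operators $S_v$ annihilate invariants and commute with multiplication by them. Hence, for an invariant $g$ of degree $l$,
$$D_{v_1}\cdots D_{v_l}g=\beta^{l-1}S_{v_1}\cdots S_{v_{l-1}}\partial_{v_l}g+O(\beta^{l-2}).$$
Thus $B(f,g):=\lim\beta^{1-l}(f,g)_\beta$ exists. Suppose $g=g_1g_2$ with homogeneous invariants of positive degrees. Then the leading coefficient above equals
$$g_1S_{v_1}\cdots S_{v_{l-1}}\partial_{v_l}g_2+g_2S_{v_1}\cdots S_{v_{l-1}}\partial_{v_l}g_1=0,$$
because $g_1$ and $g_2$ have degrees less than $l$. So $B(f,\cdot)$ vanishes on such products, while $B(p_{j'},q_j)=\delta_{jj'}$ by (3.9).

The $q_j$ of degree $l$ are therefore linearly independent modulo products. Their number is the dimension of this quotient, so they form a basis of it. By induction on the degree, $p_1,q_2,\dots,q_n$ generate the invariants. As there are $n$ of them, they do so freely.

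Finally, $\Delta_\beta J^{(l)}_\beta(\cdot,y)=p_1(y)J_\beta^{(l-2)}(\cdot,y)$ does not contain the monomial $p_j(y)$. Hence $\Delta_\beta q_{j,\beta}=0$. Dividing by $\beta$ and passing to the limit gives the first equation in (3.8). At the point $r$ it reads $0=\frac12\langle r,\nabla q_j(r)\rangle=\frac{d_j}2q_j(r)$. ∎

The $q_j$ serve as cumulants at zero temperature. For the related appearance of finite free convolution in type A, see Gorin and Marcus [GM].

## 4 Ensembles which exist at all temperatures

Let $\mathcal P_\beta$ be the set of all transforms $\mathcal B_\beta X$ of $C$-valued random variables.

**Theorem 4.1.** *For $\varphi\colon V\to\mathbb C$ the following conditions are equivalent:*

1. *$\varphi\in\mathcal P_\beta$ for an unbounded set of $\beta$;*
2. *$\varphi\in\mathcal P_\beta$ for all $\beta$;*
3. *$\varphi=\varphi_T$ for some random variable $T\ge0$.*

*In this case, $\mathcal B_\beta X=\varphi$ holds exactly if $X$ is distributed as $\sqrt TG_\beta$.*

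*Proof.* By (1.1) and Lemma 2.1(1), only (1)⇒(3) needs an argument. Let $\varphi=\mathcal B_\beta X_\beta$ along a sequence $\beta\to\infty$, and put $T_\beta:=\|X_\beta\|^2/(n+2\beta\gamma)$. Then (3.4) with $m=0$ gives
$$\|\varphi-\varphi_{T_\beta}\|_\infty\le K_0\beta^{-1/2}.$$
Thus $\varphi$ is radial, and the Laplace transforms of the $T_\beta$ converge to a function which is continuous at $0$. By the continuity theorem for Laplace transforms, $T_\beta$ converges in distribution to some $T$, and $\varphi=\varphi_T$. ∎

This characterizes the Cauchy–Bessel processes without any assumption of isotropy.

**Corollary 4.2.** *Let $\psi\colon V\to\mathbb C$. Suppose that, for an unbounded set of $\beta$, there are Markov kernels $(Q_t^\beta)_{t\ge0}$ on $C$ with*
$$\int_CJ_\beta(y,i\xi)\,Q_t^\beta(x,dy)=e^{-t\psi(\xi)}J_\beta(x,i\xi)\qquad(x\in C,\ \xi\in V).$$
*Then $Q_t^\beta=\int K_s^\beta\,d\rho_t(s)$ for a convolution semigroup $(\rho_t)$ of probability measures on $[0,\infty[$ which does not depend on $\beta$. If, moreover, $\psi\ne0$ is positively homogeneous of degree 1, then $(Q^\beta_t)$ is the Cauchy–Bessel semigroup up to a linear change of time.*

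*Proof.* Take $x=0$. Theorem 4.1 gives $e^{-t\psi(\xi)}=\int e^{-s\|\xi\|^2/2}d\rho_t(s)$ with probability measures $\rho_t$. Their Laplace transforms show that they form a weakly continuous convolution semigroup. Lemma 2.1(1) now identifies $Q^\beta_t(x,\cdot)$ for every $x$. Since $\psi$ is radial and nonnegative, in the homogeneous case it equals $c\|\xi\|$ with $c>0$. ∎

We next determine the speed at which rotation invariance sets in. Put
$$\omega_\beta:=\sup\{|\varphi(\xi)-\varphi(\eta)|:\ \varphi\in\mathcal P_\beta,\ \|\xi\|=\|\eta\|\}.$$

**Theorem 4.3.** *For $\beta\to\infty$, $\beta^{(d_2-2)/2}\omega_\beta$ tends to the finite positive constant*
$$\omega:=\max_{x\in V,\ \|\xi\|=\|\eta\|=1}e^{-\|x\|^2/(4\gamma)}\Big|\sum_{j:\,d_j=d_2}q_j(x)\big(p_j(\xi)-p_j(\eta)\big)\Big|.$$

*Proof.* In the definition of $\omega_\beta$ it suffices to take transforms of point masses. By scaling, we may also take $\|\xi\|=\|\eta\|=1$. For $m=d_2-2$, the space $\mathcal F_{m-1}$ consists of radial polynomials. Hence (3.4), (3.7) and Lemma 3.3 give
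$$\beta^{m/2}\big(J_\beta(\sqrt\beta x,i\xi)-J_\beta(\sqrt\beta x,i\eta)\big)\longrightarrow i^{d_2}e^{-\|x\|^2/(4\gamma)}\sum_{j:\,d_j=d_2}q_j(x)\big(p_j(\xi)-p_j(\eta)\big),$$
uniformly in $x,\xi,\eta$. The limit does not vanish identically, because the $q_j$ are linearly independent and $p_2$ is not constant on the sphere. ∎

**Example 4.4.** Let $R=A_{N-1}$ with $N\ge3$ and $\kappa=1$. Take $p_2=\sum_ix_i^3$, and let $v_i$ be the projection of $e_i$ onto $V$. Then
$$\partial_{v_i}p_2=3x_i^2-3\|x\|^2/N,\qquad S_{v_i}x_i^2=(N-2)x_i,\qquad S_{v_i}x_i=N-1.$$
Thus $B(p_2,p_2)=3N(N-1)(N-2)$ and $q_2=p_2/B(p_2,p_2)$. By Lagrange multipliers, the extreme values of $p_2$ on the unit sphere of $V$ are $\pm(N-2)/\sqrt{N(N-1)}$. The maximum defining $\omega$ is attained at $\|x\|^2=3N(N-1)$, and we find
$$\omega_\beta\sim\frac{2\sqrt3}{e^{3/2}}\cdot\frac{N-2}{\sqrt{N(N-1)}}\cdot\beta^{-1/2}.$$

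**Remark 4.5.**

1. For $A_{N-1}$ on all of $\mathbb R^N$, the Bessel function is the product of an exponential in the direction $\mathbf 1=(1,\dots,1)$ and the Bessel function of $V$. The functions which are transforms for unboundedly many $\beta$ are then exactly
$$\xi\mapsto\mathbb E\exp\big(iS\langle\xi,\mathbf 1\rangle-T\|\xi'\|^2/2\big),$$
where $\xi'$ is the projection onto $V$ and $(S,T)$ is any random vector in $\mathbb R\times[0,\infty[$. Indeed, (3.4) yields uniform approximants of this form. Their restrictions to $\mathbb R\mathbf 1$ and to $V$ show that the mixing vectors are tight. Conversely, $S\mathbf 1+\sqrt TG_\beta$ has this transform.
2. The assumption $\kappa>0$ cannot simply be dropped. For $B_N$ with $k_2=0$, the function $\exp(-\sum_i|\xi_i|)$ is a Bessel transform for every $k_1$. It belongs to $N$ independent Cauchy–Bessel variables of rank one, arranged in order.
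3. At a fixed temperature there can be many stable ensembles; see [KZ] for Hermitian matrices. Theorem 4.3 restricts them. Let $e^{-\psi}\in\mathcal P_\beta$, where $\psi\ge0$ is nonzero and positively homogeneous of some positive degree. Comparing values on the sphere where $\max\psi=1$, we obtain $\min\psi/\max\psi\ge1-e\,\omega_\beta$ on every sphere around $0$.

## 5 Laws of large numbers

From now on we fix a random time $T$ with $T>0$ almost surely. The Cauchy case is $\varphi_T(\xi)=e^{-\|\xi\|}$. The following continuity theorem shows that the relation $\sim_m$ records exactly what the precision $o(\beta^{-m/2})$ determines.

**Theorem 5.1.** *Let $m\in\mathbb N_0$.*

1. *Let $X_\beta,X'_\beta$ be $C$-valued with $X'_\beta/\sqrt\beta\to Y'$ in distribution, and assume*
$$\mathcal B_\beta X_\beta(\xi)-\mathcal B_\beta X'_\beta(\xi)=o(\beta^{-m/2})\qquad\text{for each }\xi\in V.$$
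*Then $X_\beta/\sqrt\beta$ is tight along every sequence $\beta\to\infty$, and each limit point $Y$ satisfies $Y\sim_mY'$. In particular, $Y\sim_m\sqrt Tr$ if $\mathcal B_\beta X'_\beta=\varphi_T$.*
2. *Conversely, for each $C$-valued $Y$ with $Y\sim_m\sqrt Tr$, there are $C$-valued $X_\beta$ with $X_\beta/\sqrt\beta\to Y$ in distribution and*
$$\|\mathcal B_\beta X_\beta-\varphi_T\|_\infty\le2K_m\beta^{-(m+1)/2}.$$

*Proof of part (1).* Fix $u>0$ and $a$ with $j:=[a]\le m$. By linear independence, there is a finitely supported signed measure $\nu$ on the sphere $\|\xi\|=u$ with $\int p^{a'}d\nu=\delta_{aa'}$ whenever $[a']\le j$. It annihilates $\mathcal F_{j-1}$. Hence (3.4), (3.7) and Lemma 3.3 imply
$$\beta^{j/2}\int J_\beta(\sqrt\beta x,i\xi)\,d\nu(\xi)\longrightarrow\frac{i^{d(a)}}{a!}\,q^a(x)\,e^{-u^2\|x\|^2/(4\gamma)},$$
uniformly in $x\in V$.

Insert $Y_\beta:=X_\beta/\sqrt\beta$ and $X_\beta'/\sqrt\beta$, and take expectations. The limit function is bounded and continuous, and $u$ is arbitrary. Our assumptions therefore give
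$$\mathbb E\big[q^a(Y_\beta)e^{-s\|Y_\beta\|^2}\big]\longrightarrow\mathbb E\big[q^a(Y')e^{-s\|Y'\|^2}\big]\qquad(s>0).$$
For $a=0$ this shows $\|Y_\beta\|\to\|Y'\|$ in distribution, and thus tightness. Every limit point satisfies (2.3) for $f=q^a$ with $[a]\le m$. By Lemma 3.3, this is enough. ∎

For part (2) we shall add independent random vectors in the coordinates $q=(q_2,\dots,q_n)$. The set $q(\Omega\cap C^\circ)$ is open and contains $q(r)=0$. The next lemma allows us to keep the sums inside it. Its proof uses the frozen Bessel flow, which is studied for the classical types in [VW].

**Lemma 5.2.** *For $0<t<1$, the compact set $q(t\Omega)$ is contained in $q(\Omega\cap C^\circ)$.*

*Proof.* Let $x\in\Omega\cap C^\circ$, and solve $\dot x(s)=\nabla U(x(s))$ with $x(0)=x$. Then $\|x(s)\|^2=2\gamma(1+s)$, and $U(x(s))$ increases. The sets $\{y\in C^\circ:\|y\|\le c,\ U(y)\ge-c\}$ are compact, so the solution exists for all $s\ge0$. By (3.8), $q(x(s))=q(x)$.

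Concavity gives $\frac d{ds}\frac12\|x(s)-r\|^2\le U(x(s))-U(r)$. Integrating, and using the monotonicity of $U(x(s))$, we obtain
$$U(x(s))\ge U(r)-\frac{\|x-r\|^2}{2s}\ge U(r)-\frac{4\gamma}s.$$
Choose $s=t^{-2}-1$. Then $tx(s)$ lies in a compact subset of $\Omega\cap C^\circ$ which does not depend on $x$. Moreover, $q(tx(s))=q(tx)$ by homogeneity. The claim follows because $\Omega\cap C^\circ$ is dense in $\Omega$. ∎

*Proof of Theorem 5.1(2).* We may realize $T$ as $\|Y\|^2/(2\gamma)$, so that $Y=\sqrt T\,\Theta$ with $\Theta\in\Omega$. As $q(r)=0$, the assumption says
$$\mathbb E[q^a(\Theta)\mid T]=0\qquad\text{for }0<[a]\le m.\tag{5.1}$$
Let $G_\beta$ be independent of $Y$, and put $V_\beta:=q(\theta(G_\beta))$. Then $V_\beta\to0$ in probability.

By Lemma 5.2, there are $\eta(t)>0$ such that $v+q(t\Omega)\subset q(\Omega)$ for $\|v\|<\eta(t)$. Let $t_\beta\in\,]0,1[$ tend to 1 so slowly that the events $\Lambda_\beta:=\{\|V_\beta\|<\eta(t_\beta)\}$ have probabilities tending to 1. Define $\Theta_\beta\in\Omega$ and $X_\beta$ by
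$$q(\Theta_\beta)=V_\beta+\mathbf 1_{\Lambda_\beta}\,q(t_\beta\Theta),\qquad X_\beta:=\sqrt T\,\frac{\|G_\beta\|}{\|r\|}\,\Theta_\beta.$$
Then $\Theta_\beta\to\Theta$, and hence $X_\beta/\sqrt\beta\to Y$, in probability.

For $[a]\le m$, the binomial formula and (5.1) give
$$\mathbb E[q^a(\Theta_\beta)\mid T,G_\beta]=q^a(\theta(G_\beta)).$$
Since $\|X_\beta\|=\|\sqrt TG_\beta\|$, it follows that $X_\beta\sim_m\sqrt TG_\beta$. Now apply (3.5). ∎

For numbers $\varepsilon_\beta\ge0$, we call a family $(X_\beta)$ of $C$-valued random variables *$\varepsilon$-close* if
$$\|\mathcal B_\beta X_\beta-\varphi_T\|_\infty\le\varepsilon_\beta\qquad\text{for all }\beta.$$
As the precision increases, the invariants of the direction of $X_\beta$ freeze one degree at a time.

**Theorem 5.3.** *For $j\in\{2,\dots,n\}$ the following conditions are equivalent:*

1. *$\varepsilon_\beta=o(\beta^{2-d_j})$;*
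2. *for every $\varepsilon$-close family and every invariant polynomial $f$ of degree at most $d_j$, we have $f(\theta(X_\beta))\to f(r)$ in probability.*

*Moreover, all $\varepsilon$-close families satisfy the law of large numbers (1.2) if and only if $\varepsilon_\beta=o(\beta^{2-h})$.*

*Proof.* Assume (1), and apply Theorem 5.1(1) with $m=2d_j-4$. For $j'\ge2$ with $d_{j'}\le d_j$ we have $q_{j'}^2\in\mathcal F_m$. Each limit point $Y$ of $X_\beta/\sqrt\beta$ therefore satisfies
$$\mathbb E\big[q_{j'}(Y)^2e^{-\|Y\|^2}\big]=0,$$
so $q_{j'}(Y)=0$ almost surely. Also, $\|Y\|$ is distributed as $\sqrt T\|r\|>0$. Since $f$ is a polynomial in $p_1$ and these $q_{j'}$, we obtain (2). For $j=n$ we get $q(\theta(Y))=0$, that is, $\theta(Y)=r$. This proves (1.2).

Now assume that (1) fails. Then $\varepsilon_\beta\ge c\beta^{2-d_j}$ for some $c>0$ along a sequence $\beta\to\infty$. Put $m:=2d_j-5$. For small $\eta>0$, there are $x_\pm\in\Omega$ with $q_j(x_\pm)=\pm\eta$ and all other $q$-coordinates zero. Let $\Theta$ be uniform on $\{x_+,x_-\}$ and independent of $T$. As $[a]\le m$ implies $a_j\le1$, condition (5.1) holds.

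Theorem 5.1(2) thus provides variables $\tilde X_\beta$ with
$$\tilde X_\beta/\sqrt\beta\to\sqrt T\,\Theta,\qquad\|\mathcal B_\beta\tilde X_\beta-\varphi_T\|_\infty\le2K_m\beta^{2-d_j}.$$
Along our sequence, mix the distributions of $\tilde X_\beta$ and $\sqrt TG_\beta$ with the weights $\vartheta:=\min(1,c/(2K_m))$ and $1-\vartheta$. For all other $\beta$, take $\sqrt TG_\beta$. The resulting family is $\varepsilon$-close. Along the sequence, the probability that $|q_j(\theta(X_\beta))|>\eta/2$ tends to $\vartheta>0$. So both (2) and (1.2) fail. ∎

**Example 5.4.** For $A_{N-1}$, the power sums of degrees $2,\dots,N$ are generators. Let $3\le l\le N$. Then $o(\beta^{-(l-2)})$ is exactly the precision which forces the first $l$ empirical moments of $X_\beta/\|X_\beta\|$ to converge to those of the normalized vector of zeros of the Hermite polynomial $H_N$.

## 6 The central limit theorem

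For the fluctuations in (1.3), no fixed power of $\beta$ is enough.

**Theorem 6.1.** *All $\varepsilon$-close families satisfy the CLT (1.3) if and only if $\varepsilon_\beta=O(\beta^{-s})$ for every $s>0$.*

We first prove necessity, using ensembles supported on boundedly many rays. We then prove sufficiency by the method of moments, with a weight which removes the heavy tails.

*First part of the proof.* Suppose $\varepsilon_\beta\ge\beta^{-s}$ along a sequence $\beta\to\infty$, and choose $m$ with $m+1>2s$. Let $M$ be the number of multi-indices $a$ with $[a]\le m$. By Carathéodory's theorem, there is an $\Omega$-valued random variable $\Theta_\beta$ with at most $M$ values and
$$\mathbb E\,q^a(\Theta_\beta)=\int q^a\,d\pi_\beta\qquad([a]\le m).$$
Take it independent of $(T,G_\beta)$, and put $X_\beta:=\sqrt T\|G_\beta\|\Theta_\beta/\|r\|$. Then $X_\beta\sim_m\sqrt TG_\beta$. By (3.5), the distance of $\mathcal B_\beta X_\beta$ from $\varphi_T$ is at most $\varepsilon_\beta$ for all large $\beta$ in the sequence. For all other $\beta$ we use $\sqrt TG_\beta$, and thus obtain an $\varepsilon$-close family.

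For large $\beta$ in the sequence, $\phi_\beta(X_\beta)$ is supported on at most $M$ rays, because $\phi_\beta$ is linear. By compactness of the unit sphere, so is every weak limit point along the sequence. But $r+Z$ has a density on the affine hyperplane $r+r^\perp$, so $\sqrt T(r+Z)$ charges no ray. Hence (1.3) fails.

*Second part of the proof.* Let $\varepsilon_\beta$ decay faster than every power, and let $(X_\beta)$ be $\varepsilon$-close. Write $X_\beta=\sqrt{\beta T_\beta}\,\Theta_\beta$ with $\Theta_\beta=\theta(X_\beta)$. By Theorem 5.3, $T_\beta\to T$ in distribution.

Let $H\in\mathcal H_{l,\beta}$ with $l\ge3$, and let $v>0$. The symmetry of $J_\beta$, Fubini's theorem and (2.2) give
$$\mathbb E\big[H(G_\beta)\,(\mathcal B_\beta X_\beta)(vG_\beta)\big]=i^l\,\mathbb E\big[H(vX_\beta)e^{-v^2\|X_\beta\|^2/2}\big].$$
On the other hand, $\mathbb E[H(G_\beta)\varphi_T(vG_\beta)]=0$, since $\varphi_T$ is radial and $\int H\,d\pi_\beta=0$. The $\chi^2$-distribution of $\|G_\beta\|^2$ gives
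$$\mathbb E|H(G_\beta)|\le C_l\beta^{l/2}\|H\|_{L^2(\pi_\beta)}.$$
Taking $v^2=s/(\gamma\beta)$, we conclude that for all $s>0$,
$$\big|\mathbb E\big[H(\Theta_\beta)T_\beta^{l/2}e^{-sT_\beta}\big]\big|\le C_l(\gamma\beta/s)^{l/2}\varepsilon_\beta\|H\|_{L^2(\pi_\beta)}.$$

We next make the weight independent of $l$. Replace $s$ by $s+t$, and integrate against $t^{l/2-2}dt/\Gamma(l/2-1)$ over $]0,\infty[$. The integral of $t^{l/2-2}(s+t)^{-l/2}$ is finite for $l\ge3$. Thus
$$\big|\mathbb E\big[H(\Theta_\beta)T_\beta e^{-sT_\beta}\big]\big|\le C_{l,s}\,\beta^{l/2}\varepsilon_\beta\|H\|_{L^2(\pi_\beta)}.\tag{6.1}$$

Fix $s>0$, and let $\mathbb P_{\beta,s}$ be the probability measure with density proportional to $T_\beta e^{-sT_\beta}$. Its normalizing constant tends to $\mathbb E[Te^{-sT}]>0$. We have $\mathcal H_{1,\beta}=\mathcal H_{2,\beta}=\{0\}$, because $d_2\ge3$ and $\Delta_\beta p_1\ne0$. Hence Lemma 2.1(3) and (6.1) show that, for every $a$,
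$$\mathbb E_{\beta,s}\,q^a(\Theta_\beta)-\int q^a\,d\pi_\beta=O\big(\beta^{d(a)/2}\varepsilon_\beta\big).\tag{6.2}$$
Here we used that, by orthogonality, the harmonic components of $q^a$ have $L^2(\pi_\beta)$-norms at most $\max_\Omega|q^a|$.

The error in (6.2) still tends to zero after multiplication by any power of $\beta$. By Lemma 2.2 and $q(r)=0$, all moments of $\sqrt\beta\,q(\Theta_\beta)$ under $\mathbb P_{\beta,s}$ therefore tend to those of the normal vector $q'(r)Z$. This implies convergence in distribution. Since $q|_\Omega$ is a homeomorphism onto its image and a diffeomorphism near $r$, we obtain
$$Z_\beta:=\sqrt\beta(\Theta_\beta-r)\longrightarrow Z\qquad\text{in distribution under }\mathbb P_{\beta,s}.$$

Consequently, for bounded continuous $g$ and $\chi(t)=te^{-st}$,
$$\mathbb E[g(Z_\beta)\chi(T_\beta)]\longrightarrow\mathbb Eg(Z)\,\mathbb E\chi(T).$$
By uniqueness of Laplace transforms, these functions $\chi$ span a dense subspace of $C_0(]0,\infty[)$. As $T>0$, it follows that $(T_\beta,Z_\beta)\to(T,Z)$ in distribution, with independent components. Finally,
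$$\phi_\beta(X_\beta)=\sqrt{T_\beta}\,\big(r+AZ_\beta+\beta^{-1/2}(I-A)Z_\beta\big)\longrightarrow\sqrt T\,(r+Z),$$
which is (1.3). ∎
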